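# Limits of discriminacy in blind simultaneous source separation: An impossibility theorem and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous blind source separation commonly relies on contrasts that, like the mutual information, consist of a log-determinant and one term per output. Vrins and Pham proved that, for bounded sources, the contrast based on the output range has no mixing local maximum. This paper shows that no contrast of this form has that property for general sources. Whatever functional replaces the range, a mixing local maximum occurs for some seven identically distributed sources with a smooth, symmetric, unimodal density and finite exponential moments. Neither continuity nor superadditivity is assumed. The result extends to more sources, to partial separation and to whitened outputs. The boundary is also located. Among sources whose characteristic functions decay more slowly than $\exp(-|\omega|^\alpha)$ in an integral sense, a contrast of this form without mixing local maxima exists if and only if $\alpha\leqslant1$. At the critical exponent it is explicit, and it covers bounded, Laplace and integrable non-negative sources.

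*Keywords:* Blind source separation; ICA; Local maxima; Discriminant contrast function; Weighing matrices; Infinite divisibility

## 1. Introduction

In blind source separation (BSS) one observes $\mathbf X=\mathbf{AS}$, where $\mathbf S=[S_1,\ldots,S_K]^{\mathrm T}$ has independent components and $\mathbf A$ is an unknown invertible matrix. A demixing matrix $\mathbf B$ with rows $\mathbf b_i$ produces the outputs $\mathbf b_i\mathbf X=\mathbf w_i\mathbf S$, where the $\mathbf w_i$ are the rows of $\mathbf W=\mathbf{BA}$. Separation succeeds when $\mathbf W$ is *non-mixing*: each row has exactly one non-zero entry, and these entries lie in distinct columns.

The classical criteria for simultaneous separation have the form

$$f^{\square}(\mathbf B)\doteq\log|\det\mathbf B|-\sum_{i=1}^K\log Q(\mathbf b_i\mathbf X),\tag{1}$$

where $Q(X)\in(0,\infty)$ depends only on the law of $X$. Taking for $\log Q$ the differential entropy amounts to minimizing the mutual information [5]. To extract $P\leqslant K$ sources of finite variance, one uses [16]

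$$f(\mathbf B)\doteq\frac12\log\det(\mathbf B\boldsymbol\Sigma_{\mathbf X}\mathbf B^{\mathrm T})-\sum_{i=1}^P\log Q(\mathbf b_i\mathbf X),\tag{2}$$

where $\boldsymbol\Sigma_{\mathbf X}$ is the covariance matrix of $\mathbf X$. For $P=K$ the two criteria differ by a constant.

By a *class* we mean a set of non-degenerate laws closed under non-null linear combinations of independent variables. We say that $Q$ *yields a contrast* on a class if, for every $K$ and all sources with laws in the class, the global maximum points of $f^\square$ are exactly the $\mathbf B$ with $\mathbf{BA}$ non-mixing. The contrast is *discriminant* if $f^\square$ never has any other local maximum point.

Vrins and Pham [20] proved that the range yields a discriminant contrast for bounded sources, and noted that they knew of no other simultaneous criterion with this property. Since the range is infinite for unbounded sources, the natural question is whether a better choice of $Q$ works for all non-Gaussian sources.

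This paper proves that none does, and determines how far discriminacy can be pushed. Earlier work is recalled in Section 2. Section 3 constructs a discriminant contrast for a large class of sources defined by the decay of their characteristic functions. Section 4 contains the main result: as soon as the decay exponent is raised, *every* contrast has mixing local maxima, located near matrices that do not depend on $Q$. All proofs are collected in the Appendix.

## 2. Existing results on mixing maxima

For deflation, Delfosse and Loubaton [7] showed that the kurtosis has no mixing local maxima. For simultaneous separation, Pham [15,16] obtained contrasts of the forms (1) and (2) from the class II superadditive functionals of Huber [10]. The range $R$, introduced as a criterion in [14], is one of them. Its discriminacy rests on the identity $R(\mathbf{wS})=\sum_j|w_j|R(S_j)$ [20].

The negative results known to us concern particular criteria. Entropy-based contrasts have mixing local optima for suitable multimodal sources [17,21], and Rényi entropies may fail to give a contrast at all [18]. Such examples leave open the possibility that another functional behaves better.

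For identically distributed sources with positive kurtosis, maximizing the sum of the output kurtoses under whitening amounts to maximizing $\sum W_{ij}^4$ over orthogonal matrices. Boumal [3] and Jin [11] proved that this function has no mixing local maximum. Criteria that are contrasts only under whitening, or that involve joint statistics of the outputs, lie outside the family (1) and are not covered by our theorem.

Two of our ingredients have precedents. The additivity of the logarithm of the characteristic function is used for BSS in [13,22], and combinatorial designs provide local extrema of entrywise matrix norms in [1].

## 3. Blind partial simultaneous extraction via a logarithmic integral

Write $\varphi_X(\omega)=\mathrm E\,e^{i\omega X}$. For $\alpha>0$, let $\mathscr C_\alpha$ be the class of non-degenerate laws such that

$$\mathrm E|X|<\infty,\qquad\int_{\mathbb R}\frac{\log(1/|\varphi_X(\omega)|)}{(1+|\omega|)^{1+\alpha}}\,d\omega<\infty.$$

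These classes increase with $\alpha$. Define

$$L(X)\doteq\frac2\pi\int_{\mathbb R}\log\frac1{|\varphi_X(\omega)|}\,\frac{d\omega}{\omega^2}.$$

**Proposition 1.** *One has $0<L<\infty$ on $\mathscr C_1$ and, for independent sources in this class,*

$$L(\mathbf{wS})=\sum_j|w_j|L(S_j).\tag{3}$$

*Every non-degenerate integrable law bounded on at least one side belongs to $\mathscr C_1$. For bounded $X$, $L(X)\leqslant R(X)$.*

The class $\mathscr C_1$ also contains the Laplace law and the non-degenerate integrable laws with an atom of mass greater than $1/2$, for which $|\varphi_X|$ stays away from zero. Thus $L$ keeps the additivity of the range on many unbounded sources.

**Theorem 1** (*Discriminacy of $L$*). *The functional $L$ yields a discriminant contrast on $\mathscr C_1$. If the sources also have finite variance then, for every $P\leqslant K$, the local maximum points of (2) with $Q=L$ over full-row-rank matrices are exactly those with $\mathbf{BA}$ non-mixing.*

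## 4. Impossibility of discriminacy beyond the critical exponent

Fix $1<\beta<2$. Let $\mathscr T_\beta$ be the class of symmetric laws with all exponential moments finite, such that $\varphi_X>0$ and $-|\omega|^{-\beta}\log\varphi_X(\omega)$ stays between two positive constants for large $|\omega|$. These laws are non-Gaussian and have bounded, infinitely differentiable densities. Moreover, $\mathscr T_\beta\subset\mathscr C_\alpha$ for $\alpha>\beta$.

From now on, the only assumption on $Q$ is that it yields a contrast on $\mathscr T_\beta$. This already imposes some structure.

**Lemma 1.** *For independent variables with laws in $\mathscr T_\beta$:*

1. *$Q(aX)=|a|Q(X)$ for $a\neq0$;*
2. *$Q(X+Z)\geqslant Q(X)$;*
3. *if the $S_j$ are identically distributed and the $a_j$ are not all zero, then $Q^2(\sum a_jS_j)\geqslant Q^2(S_1)\sum a_j^2$. Moreover, $Q^2(S_1+S_2)>2Q^2(S_1)$.*

The third property is the one on which Donoho based blind deconvolution [8].

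We next describe where the mixing maxima will lie. A (normalized) *weighing matrix* of order $n$ and weight $k\geqslant2$ is an $n\times n$ orthogonal matrix $\mathbf U$ with entries in $\{0,\pm k^{-1/2}\}$. Its *support* is the set of positions of its non-zero entries. Let $\lambda(\mathbf U)$ be the smallest $\lambda\geqslant0$ such that

$$\operatorname{Tr}[(\mathbf U^{\mathrm T}\mathbf E)^2]\geqslant-\lambda\|\mathbf E\|^2\tag{4}$$

for all $\mathbf E$ vanishing outside the support. Matrix norms and inner products are those of Frobenius.

**Lemma 2.** *The circulant matrix $\mathbf U_7$ with first row $\frac12[-1,1,1,0,1,0,0]$ is a weighing matrix with $\lambda(\mathbf U_7)\leqslant3/4$. For every prime $k\geqslant5$ there is a weighing matrix of weight $k$ and order $(k^2-1)/2$ with $\lambda\leqslant3k^{-1/6}$.*

The sources will be taken from a light-tailed modification of the $\beta$-stable laws. Let $\mathscr M$ be the set of non-null, finitely supported positive measures on $(0,\infty)$. Denote by $[a]$ the unit mass at $a$, and extend the product $[a][b]=[ab]$ bilinearly. The moments $m_r(\mu)=\int a^r\mu(da)$ are then additive and multiplicative. For $\mu\in\mathscr M$, define $Y_\mu$ by

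$$-\log\varphi_{Y_\mu}(\omega)=\int_0^\infty(1-\cos\omega x)\,\kappa_\mu(x)\frac{dx}x,\qquad\kappa_\mu(x)\doteq\int\Big(\frac{a^\beta}{x^\beta}-1\Big)_+\mu(da).\tag{5}$$

This law is symmetric and infinitely divisible. Its Lévy measure has bounded support, so all its exponential moments are finite [19, Theorem 25.3]. Since $\kappa_\mu$ is non-increasing, it is self-decomposable, hence unimodal [19, Corollary 15.11 and Theorem 53.1]. By dominated convergence,

$$-\log\varphi_{Y_\mu}(\omega)\sim C_\beta\,m_\beta(\mu)|\omega|^\beta\qquad(|\omega|\to\infty)\tag{6}$$

with $C_\beta>0$, so the law belongs to $\mathscr T_\beta$. In distribution, $Y_{\mu[a]}=aY_\mu$, and $Y_{\mu+\nu}$ is the independent sum of $Y_\mu$ and $Y_\nu$. Put

$$q(\mu)\doteq Q^2(Y_\mu),\qquad q^*(\mu)\doteq\sup_{N=1,2,\ldots}\frac{q(N\mu)}N\in(0,\infty].$$

Lemma 1 gives $q^*(\mu)\geqslant q(2\mu)/2>q(\mu)$.

**Lemma 3.** *For measures in $\mathscr M$:*

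(a) *$q(\mu[a])=a^2q(\mu)$, and $\kappa_\mu\geqslant\kappa_\nu$ implies $q(\mu)\geqslant q(\nu)$. In particular, adding mass or moving it to the right does not decrease $q$.*

(b) *If $\sigma$ has total mass one, then $q(\mu\sigma)\geqslant m_\beta(\sigma)^{2/\beta}q(\mu)$.*

(c) *If $m_2(\rho_l)\to m>0$ and $m_4(\rho_l)\to0$, then $\liminf q(\mu\rho_l)\geqslant m\,q^*(\mu)$.*

(d) *$q^*(\mu\pi)\geqslant m_2(\pi)q^*(\mu)$.*

Now fix a weighing matrix $\mathbf U$ of order $n$ and weight $k$, write $\lambda=\lambda(\mathbf U)$, and fix $K\geqslant n$. Let $\mathbf u_i$ be the rows of the $n\times K$ matrix $\bar{\mathbf U}=[\mathbf U\ \mathbf 0]$. The *sources associated with* $\mu$ are $K$ independent copies of $\sqrt k\,Y_{\mu/k}$. For these sources,

$$Q^2(\mathbf{wS})=q(\mu\pi_{\mathbf w}),\qquad\pi_{\mathbf w}\doteq\frac1k\sum_{j:\,w_j\neq0}\big[\sqrt k\,|w_j|\big],\qquad\pi_{\mathbf u_i}=[1].\tag{7}$$

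Split a perturbation $\mathbf e$ of $\mathbf u_i$ as $\mathbf e'+\mathbf e''$, its parts on and off the support of $\mathbf u_i$. Call a pair $(c,d)$ *admissible* if

$$\frac{1+\lambda d}{d+\lambda}<c<1<d.\tag{8}$$

Given such a pair and $0<\delta<k^{-1/2}$, call $\mu$ *$\delta$-stiff* if

$$\log\frac{q(\mu\pi_{\mathbf u_i+\mathbf e})}{q(\mu)}\geqslant c\|\mathbf e'\|^2+d\|\mathbf e''\|^2-\delta^3\tag{9}$$

for all $i\leqslant n$ and all $\mathbf e\perp\mathbf u_i$ with $\|\mathbf e\|\leqslant\delta$. This condition replaces a bound on second derivatives, which need not exist.

**Lemma 4.** *For each admissible pair there is $\delta_0>0$ with the following property. Suppose that $\delta<\delta_0$, that $\mu$ is $\delta$-stiff, and that the sources are associated with $\mu$. Then, for each $n\leqslant P\leqslant K$, $f$ has a local maximum point at which the first $n$ rows of $\mathbf W$, suitably rescaled, are within $\delta$ of $\bar{\mathbf U}$. The same holds under the whitening constraint $\mathbf B\boldsymbol\Sigma_{\mathbf X}\mathbf B^{\mathrm T}=\mathbf I$.*

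The central step is to show that stiff measures exist. If they did not, one could perturb a source again and again in directions along which $Q$ grows slowly, and the accumulated growth would be too small for Lemma 3.

**Lemma 5.** *If $\lambda<\beta-1$, there is an admissible pair such that, for arbitrarily small $\delta$, some $\mu\in\mathscr M$ is $\delta$-stiff.*

Lemmas 4 and 5 together give the main result.

**Theorem 2** (*Every contrast has mixing local maxima*). *Let $1<\beta<2$ and let $Q$ be any functional yielding a contrast on $\mathscr T_\beta$. Let $\mathbf U$ be a weighing matrix of order $n$ with $\lambda(\mathbf U)<\beta-1$. For every $K\geqslant n$ and $\varepsilon>0$ there is a unimodal law in $\mathscr T_\beta$ with the following property. If all $K$ sources have this law then, for every $n\leqslant P\leqslant K$, with or without whitening, $f$ has a local maximum point at which the first $n$ rows of $\mathbf W$, suitably rescaled, are within $\varepsilon$ of $[\mathbf U\ \mathbf 0]$.*

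For small $\varepsilon$, each of these $n$ outputs mixes $k$ sources with nearly equal weights. Taking $\mathbf U=\mathbf U_7$ and $7/4<\beta<2$ answers the question raised in the Introduction.

**Corollary 1** (*Seven sources suffice*). *Suppose that $Q$ yields a contrast for all symmetric non-Gaussian sources with a bounded smooth density and all exponential moments finite. Then, whenever $7\leqslant P\leqslant K$, $f$ has a mixing local maximum for some identically distributed unimodal sources of this kind.*

This applies in particular to the mutual information. The larger matrices of Lemma 2 close the gap with Theorem 1.

**Theorem 3** (*Threshold for discriminacy*). *Some functional yields a discriminant contrast on $\mathscr C_\alpha$ if and only if $\alpha\leqslant1$.*

Finally, the range is discontinuous under mean-square convergence. For a continuous functional, the obstruction reaches bounded sources as well.

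**Corollary 2** (*Bounded sources*). *Let $7/4<\beta<2$, and let $Q$ be defined on a class containing $\mathscr T_\beta$ and the bounded laws with a density. Suppose that $Q$ yields a contrast on $\mathscr T_\beta$ and is continuous under mean-square convergence. Then $f^\square$ has a mixing local maximum for some seven identically distributed, bounded, symmetric and unimodal sources.*

## 5. Conclusion

For criteria of the form (1), having the correct global maxima on all smooth light-tailed non-Gaussian sources forces the existence of mixing local maxima. The obstruction appears with seven sources and persists under whitening. The discriminacy found by Vrins and Pham extends from bounded sources to $\mathscr C_1$, but no choice of functional extends it to $\mathscr C_\alpha$ with $\alpha>1$.

The unfavorable source law depends on $Q$ and is obtained by an existence argument. We do not know whether seven is the smallest possible number of sources. Nor do we settle the classes lying between $\mathscr C_1$ and $\bigcap_{\alpha>1}\mathscr C_\alpha$.

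## Appendix

**Proof of Proposition 1.** A non-degenerate law has $|\varphi_X|\not\equiv1$, so $L(X)>0$. Near the origin, $-\log|\varphi_X|^2\leqslant2(1-|\varphi_X|^2)$. If $X'$ is an independent copy of $X$, then

$$\int_{\mathbb R}(1-|\varphi_X(\omega)|^2)\,\omega^{-2}d\omega=\pi\,\mathrm E|X-X'|<\infty.$$

Away from the origin, the integral defining $L$ converges by the definition of $\mathscr C_1$. Eq. (3) follows from $\varphi_{\mathbf{wS}}(\omega)=\prod_j\varphi_{S_j}(w_j\omega)$ and a change of variable.

If $X\geqslant0$, then $\varphi_X$ is bounded and analytic in the upper half-plane and continuous up to the boundary. The log-modulus of such a function is at most the Poisson integral of its boundary values [12, Chapter III]. With Jensen's inequality this gives, for $y>0$,

$$-y\,\mathrm EX\leqslant\log\varphi_X(iy)\leqslant\frac y\pi\int_{\mathbb R}\frac{\log|\varphi_X(\omega)|}{\omega^2+y^2}\,d\omega.$$

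Dividing by $y$ and letting $y\downarrow0$ yields $L(X)\leqslant2\mathrm EX$. By translation and reflection, $L(X)\leqslant2(\mathrm EX-\inf X)$ and $L(X)\leqslant2(\sup X-\mathrm EX)$. Either bound, when finite, puts $X$ in $\mathscr C_1$. Averaging them gives $L(X)\leqslant R(X)$. □

**Proof of Theorem 1.** Rescale the sources to unit variance if $P<K$. By (3), the criterion is, up to a constant,

$$\frac12\log\det(\mathbf{WW}^{\mathrm T})-\sum_{i=1}^P\log\sum_{j=1}^Kr_j|W_{ij}|,\qquad r_j=L(S_j)>0.$$

Theorems 2 and 3 of [20] state that the local maximum points of this function over full-row-rank matrices are exactly the non-mixing matrices. There the $r_j$ are ranges of unit-variance variables. This is no restriction, since a common factor is irrelevant and every number $\geqslant2$ is such a range.

For $P=K$, rescale the columns so that $r_j=1$. Hadamard's inequality gives $|\det\mathbf W|\leqslant\prod_i\sum_j|W_{ij}|$. For invertible $\mathbf W$, equality holds exactly when $\mathbf W$ is non-mixing, which is the contrast property. □

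**Proof of Lemma 1.** We compare the criterion at $\mathbf W=\mathbf I$ with its value elsewhere. Equality at $\operatorname{diag}(a,1)$ gives the first claim. The matrix $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, with sources $X,Z$, gives the second.

For the third, use the classical anticommuting construction (as in [9]):

$$\mathbf M_1=(a_1),\qquad\mathbf M_{j+1}=\begin{bmatrix}\mathbf M_j&a_{j+1}\mathbf I\\a_{j+1}\mathbf I&-\mathbf M_j\end{bmatrix}.$$

By induction $\mathbf M_m^2=(\sum_{j\leqslant m}a_j^2)\mathbf I$, and each row of $\mathbf M_m$ consists of $\pm a_1,\ldots,\pm a_m$ and zeros. With $2^{m-1}$ identically distributed symmetric sources, every output has the law of $\sum a_jS_j$. The contrast property therefore reads

$$\tfrac12\log\sum a_j^2-\log Q\Big(\sum a_jS_j\Big)\leqslant-\log Q(S_1).$$

The inequality is strict for $(a_1,a_2)=(1,1)$, since $\mathbf M_2$ is then mixing. □

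**Proof of Lemma 2.** *Reduction to a graph.* Suppose that the supports of any two rows of $\mathbf U$ share zero or two columns. Join two positions $(i,j)$, $(i',j')$ of the support if $i\neq i'$, $j\neq j'$ and $(i,j')$, $(i',j)$ also belong to the support. This graph is $(k-1)$-regular. Let $\mathbf G$ be its adjacency matrix, and let $\theta\geqslant0$ be an upper bound for its eigenvalues on the vectors of zero sum.

By orthogonality of the rows, the four entries of such a rectangle have product $-k^{-2}$. Writing $E_{ij}=U_{ij}x_{ij}$, with $\mathbf x$ indexed by the support, one finds $\|\mathbf E\|^2=\|\mathbf x\|^2/k$ and

$$k^2\operatorname{Tr}[(\mathbf U^{\mathrm T}\mathbf E)^2]=\sum_i\Big(\sum_jx_{ij}\Big)^2+\sum_j\Big(\sum_ix_{ij}\Big)^2-\|\mathbf x\|^2-\mathbf x^{\mathrm T}\mathbf{Gx}.$$

A constant $\mathbf x$ corresponds to a multiple of $\mathbf U$. It contributes non-negatively and has no cross term with vectors of zero sum. Hence

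$$\lambda(\mathbf U)\leqslant(1+\theta)/k.\tag{10}$$

*Order seven.* The rows of $\mathbf U_7$ are orthonormal by inspection, and their zero sets are the lines of the Fano plane. The vertices of the graph are thus the non-incident line–point pairs. Two are adjacent when their two lines and two points cover the plane. This is the Coxeter graph, whose eigenvalues are $3$ (simple), $2$, $-1$ and $-1\pm\sqrt2$ [4, Section 12.3]. So (10) gives $3/4$.

*Prime weight.* We use a classical finite-geometry construction (see [2]). Index rows and columns by representatives of $(\mathbb F_k^2\setminus\{0\})/\{\pm1\}$. Set $\sqrt k\,U_{xy}=\pm1$ when $\det(x,y)=\pm1$, respectively, and $U_{xy}=0$ otherwise. Each row has $k$ non-zero entries. Distinct rows with proportional indices have disjoint supports. Rows with independent indices $x,x'$ share two columns, given by $(\det(x,y),\det(x',y))=(1,1)$ and $(1,-1)$, and these contributions cancel. Thus $\mathbf U$ is a weighing matrix and (10) applies.

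Positions in the support correspond to the matrices $g=[x\ y]$ of determinant one, up to sign, that is, to $\mathrm{PSL}_2(\mathbb F_k)$. The position $gh$ is adjacent to $g$ exactly when $h$ has diagonal entries $\pm1$ and non-zero off-diagonal entries. Up to sign, $h$ is then one of

$$h_u=\begin{bmatrix}1&u\\-2/u&-1\end{bmatrix},\qquad u\in\mathbb F_k\setminus\{0\}.$$

These satisfy $h_u^2=-\mathbf I$ and

$$h_uh_v=\begin{bmatrix}1-2u/v&v-u\\2/v-2/u&1-2v/u\end{bmatrix}.$$

The product determines $(u,v)$, except when $u=v$, where it equals $-\mathbf I$.

For $g\in\mathrm{SL}_2(\mathbb F_k)$, let $N(g)$ count the triples $(u,v,z)$ with $h_uh_v=gh_z$. Comparing diagonal entries shows that

$$(1-g_{11}+2g_{12}/z)(1+g_{22}-g_{21}z)=4.$$

This equation has at most two solutions $z$, unless

$$g_{21}(1-g_{11})=g_{12}(1+g_{22})=0,\qquad(1-g_{11})(1+g_{22})-2g_{12}g_{21}=4.$$

These conditions force $g$ to be diagonal or one of the $h_u$. There are fewer than $2k$ such matrices, and each has $N(g)\leqslant2k$. Every other $g$ has $gh_z\neq-\mathbf I$ for all $z$, so $N(g)\leqslant2$. As $\sum_gN(g)\leqslant k^3$, we obtain $\sum_gN(g)^2\leqslant10k^3$.

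The number of closed walks of length six from a vertex is $\sum_{\{\pm g\}}(N(g)+N(-g))^2\leqslant20k^3$. Therefore $\operatorname{Tr}\mathbf G^6\leqslant10k^4(k^2-1)$.

We finish with the multiplicity argument of Sarnak and Xue, as presented in [6]. Every non-trivial representation of $\mathrm{PSL}_2(\mathbb F_k)$ has dimension at least $(k-1)/2$ [6, Theorem 3.5.1]. Left translations commute with $\mathbf G$ and have only the constants as common fixed vectors. Each eigenvalue on the vectors of zero sum thus has multiplicity at least $(k-1)/2$, and its sixth power is at most $20k^4(k+1)$. We may take $\theta=2k^{5/6}$ in (10). □

**Proof of Lemma 3.** (a) The identity follows from Lemma 1. If $\kappa_\mu\geqslant\kappa_\nu$, letting $x\to0$ gives $m_\beta(\mu)\geqslant m_\beta(\nu)$. For $0<\theta<1$, the function $\kappa_\mu-\kappa_{\nu[\theta]}$ is non-negative. Used in place of $\kappa_\mu$ in (5), it defines a variable $Z$. Since $m_\beta(\mu)-\theta^\beta m_\beta(\nu)>0$, (6) shows that the law of $Z$ belongs to $\mathscr T_\beta$. Now $Y_\mu$ is distributed as the independent sum $\theta Y_\nu+Z$, so $q(\mu)\geqslant\theta^2q(\nu)$ by Lemma 1. Let $\theta\uparrow1$.

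(b) The function $((ab/x)^\beta-1)_+$ is convex in $b^\beta$. Jensen's inequality gives $\kappa_{\mu\sigma}\geqslant\kappa_{\mu[b_0]}$ with $b_0=m_\beta(\sigma)^{1/\beta}$. Apply (a).

(c) Fix an integer $N\geqslant1$, $h>0$ and $0<\theta<1$. For $\rho\in\mathscr M$ and $j\geqslant0$, put

$$n_j=\big\lfloor\rho\big((h\theta^{j+1},h\theta^j]\big)/N\big\rfloor,\qquad\tilde\rho=\sum_jNn_j[h\theta^{j+1}].$$

The measure $\tilde\rho$ arises from $\rho$ by deleting mass and moving mass to the left. Moreover, $Y_{\mu\tilde\rho}$ is a linear combination of independent copies of $Y_{N\mu}$, with $n_j$ coefficients equal to $h\theta^{j+1}$. By (a) and Lemma 1,

$$q(\mu\rho)\geqslant q(N\mu)\sum_jn_jh^2\theta^{2j+2}\geqslant\frac{q(N\mu)}N\left\{\theta^2\Big(m_2(\rho)-\frac{m_4(\rho)}{h^2}\Big)-\frac{Nh^2}{1-\theta^2}\right\}.$$

This also holds if all $n_j$ vanish. Take $\rho=\rho_l$ and let $l\to\infty$, then $h\downarrow0$, then $\theta\uparrow1$. Finally take the supremum over $N$.

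(d) The measure $\rho_l=l\,\pi[l^{-1/2}]$ has $m_2(\rho_l)=m_2(\pi)$ and $m_4(\rho_l)=m_4(\pi)/l$. Also $q(\mu\rho_l)=q(l\mu\pi)/l\leqslant q^*(\mu\pi)$. Apply (c). □

**Proof of Lemma 4.** Since the sources are identically distributed, $f(\mathbf B)$ equals, up to a constant,

$$F_P(\mathbf W)=\tfrac12\log\det(\mathbf{WW}^{\mathrm T})-\sum_{i=1}^P\log Q(\mathbf w_i\mathbf S).$$

We set $F_P=-\infty$ when $\mathbf W$ is rank deficient. Rescaling rows leaves $F_P$ unchanged.

*A barrier around $\bar{\mathbf U}$.* Let $\mathbf E=[\mathbf E_1\ \mathbf E_2]$ be $n\times K$, with $\mathbf E_1$ square and with rows $\mathbf e_i\perp\mathbf u_i$. Let $\mathbf E'$ be the part of $\mathbf E_1$ on the support of $\mathbf U$. The map $T\mathbf M=\mathbf{UM}^{\mathrm T}\mathbf U$ is a self-adjoint involution, and $\langle\mathbf M,T\mathbf M\rangle=\operatorname{Tr}[(\mathbf U^{\mathrm T}\mathbf M)^2]$. Since $\operatorname{Tr}(\mathbf E\bar{\mathbf U}^{\mathrm T})=0$, a Taylor expansion gives

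$$\log\det[(\bar{\mathbf U}+\mathbf E)(\bar{\mathbf U}+\mathbf E)^{\mathrm T}]=-\langle\mathbf E_1,T\mathbf E_1\rangle+\|\mathbf E_2\|^2+O(\|\mathbf E\|^3).$$

For $\|\mathbf E\|=\delta$, summing (9) over the rows yields

$$2F_n(\bar{\mathbf U}+\mathbf E)-2F_n(\bar{\mathbf U})\leqslant-H(\mathbf E)+O(\delta^3),$$

where the error term does not depend on $\mu$ and

$$H(\mathbf E)=\langle\mathbf E_1,(d+T)\mathbf E_1\rangle-(d-c)\|\mathbf E'\|^2+(d-1)\|\mathbf E_2\|^2.$$

The operator $d+T$ is positive definite, with inverse $(d-T)/(d^2-1)$. The Cauchy–Schwarz inequality and (4) give

$$\|\mathbf E'\|^4=\langle\mathbf E',\mathbf E_1\rangle^2\leqslant\frac{d+\lambda}{d^2-1}\,\|\mathbf E'\|^2\,\langle\mathbf E_1,(d+T)\mathbf E_1\rangle.$$

By (8), $(d-c)(d+\lambda)<d^2-1$, so $H$ is positive definite. Hence there are $\eta,\delta_0>0$, independent of $\mu$, such that for $\delta<\delta_0$

$$F_n(\bar{\mathbf U}+\mathbf E)\leqslant F_n(\bar{\mathbf U})-\eta\delta^2\quad\text{whenever }\|\mathbf E\|=\delta.\tag{11}$$

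*Existence of a maximum.* Suppose that $\mathbf w^{(l)}\to\mathbf w\neq\mathbf 0$ and $0<\theta<1$. Eventually $|w^{(l)}_j|\geqslant\theta|w_j|$ for all $j$, and then $Q(\mathbf w^{(l)}\mathbf S)\geqslant\theta Q(\mathbf{wS})$ by (7) and Lemma 3(a). Thus $F_P$ is upper semicontinuous on matrices without null rows.

Let $\mathscr D$ be the compact set of $P\times K$ matrices whose first $n$ rows form $\bar{\mathbf U}+\mathbf E$, with $\mathbf e_i\perp\mathbf u_i$ and $\|\mathbf E\|\leqslant\delta$, and whose other rows have unit norm. Appending a unit row $\mathbf w$ cannot increase the Gram determinant, and $Q(\mathbf{wS})\geqslant Q(S_1)$ by Lemma 1. On $\mathscr D$, therefore,

$$F_P(\mathbf W)\leqslant F_n(\bar{\mathbf U}+\mathbf E)-(P-n)\log Q(S_1).$$

Equality holds at the matrix $\mathbf W_0$ formed by $\bar{\mathbf U}$ and rows $n+1,\ldots,P$ of the identity. By (11), the maximum of $F_P$ over $\mathscr D$ is attained at a point with $\|\mathbf E\|<\delta$. Every matrix close enough to this point can be brought into $\mathscr D$ by rescaling its rows. The point is therefore a local maximum of $F_P$.

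Under whitening, maximize instead over the matrices of $\mathscr D$ with mutually orthogonal rows. This set is compact and contains $\mathbf W_0$, so the same argument applies. Then rescale the rows to unit output variance. □

**Proof of Lemma 5.** Suppose, on the contrary, that for every admissible pair and all small enough $\delta$, no measure is $\delta$-stiff. Put

$$\gamma(\mu)=q^*(\mu)/q(\mu)>1,\qquad\Gamma=\sup_{\mu\in\mathscr M}\gamma(\mu).$$

*Step 1: accumulating perturbations.* Fix an admissible $(c,d)$, a measure $\mu$ and $s_0,t_0>0$. We claim that there are $s\in[0,s_0]$ and $t\in[0,t_0]$, with $s=s_0$ or $t=t_0$, such that

$$cs+dt\geqslant(\beta-1)s,\tag{12}$$

$$e^{cs+dt}\geqslant\gamma(\mu)\,e^s(e^t-1)\quad\text{if }t>0,\tag{13}$$

$$e^{cs+dt}\geqslant\gamma(\mu)\,e^{s+t}/\Gamma\quad\text{if }\Gamma<\infty.\tag{14}$$

Take $\delta$ small and start from $\mu_0=\mu$. Since $\mu_{l-1}$ is not $\delta$-stiff, it violates (9) for some $i$ and $\mathbf e$. Put

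$$\pi_l=\pi_{\mathbf u_i+\mathbf e},\qquad\mu_l=\mu_{l-1}\pi_l,\qquad s_l=\|\mathbf e'\|^2,\qquad t_l=\|\mathbf e''\|^2.$$

Split $\pi_l=\sigma_l+\rho_l$ according to the coordinates on and off the support of $\mathbf u_i$. Because $\mathbf e\perp\mathbf u_i$, $\sigma_l$ is a probability measure of mean $1$ and variance $s_l$, supported within $\sqrt k\,\delta$ of $1$. The possibly null measure $\rho_l$ satisfies $m_2(\rho_l)=t_l$ and $m_4(\rho_l)\leqslant k\delta^2t_l$.

Since $m_\beta(\sigma_l)\geqslant1$, Lemma 3(a,b) and the violation of (9) give

$$0\leqslant\log\frac{q(\mu_l)}{q(\mu_{l-1})}<cs_l+dt_l-\delta^3.\tag{15}$$

Hence $\delta^3/d<s_l+t_l\leqslant\delta^2$. After finitely many steps, $\sum_{l\geqslant1}s_l\geqslant s_0$ or $\sum_{l\geqslant1}t_l\geqslant t_0$. Stop the first time this happens. Along a suitable sequence $\delta\to0$, the two sums converge to numbers $s\leqslant s_0$ and $t\leqslant t_0$, with at least one equality.

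Let $\pi=\prod\pi_l$, $\sigma=\prod\sigma_l$ and $\rho=\pi-\sigma\geqslant0$. Summing (15) gives

$$\limsup\frac{q(\mu\pi)}{q(\mu)}\leqslant e^{cs+dt}.\tag{16}$$

For $r\in\{\beta,2,4\}$, Taylor's formula gives $m_r(\sigma_l)=1+\frac12r(r-1)s_l(1+O(\delta))$, uniformly in $l$. Also $m_2(\pi_l)=1+s_l+t_l$. Consequently

$$m_r(\sigma)\to e^{r(r-1)s/2},\qquad m_2(\pi)\to e^{s+t},\qquad m_2(\rho)\to e^s(e^t-1).$$

As $m_4(\sigma_l)\geqslant1$,

$$m_4(\rho)\leqslant m_4(\sigma)\Big\{\exp\Big(k\delta^2\sum_{l\geqslant1}t_l\Big)-1\Big\}\to0.$$

We now compare (16) with three lower bounds.

- By Lemma 3(a,b), $q(\mu\pi)\geqslant m_\beta(\sigma)^{2/\beta}q(\mu)$. This gives (12).
- If $t>0$, then $q(\mu\pi)\geqslant q(\mu\rho)$, and Lemma 3(c) gives (13).
- If $\Gamma<\infty$, then $q(\mu\pi)\geqslant q^*(\mu\pi)/\Gamma\geqslant m_2(\pi)q^*(\mu)/\Gamma$ by Lemma 3(d). This gives (14).

*Step 2: $\Gamma$ is finite.* Choose $\lambda<c<\beta-1$, and then $d$ large enough for (8). Apply Step 1 to any $\mu$, with $s_0=t_0=1$. Either $t=1$, or $s=1$ and (12) applies. In both cases $t\geqslant\tau\doteq(\beta-1-c)/d>0$. Then (13) gives $\gamma(\mu)\leqslant e^{c+d}/\tau$, a bound independent of $\mu$.

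*Step 3: contradiction.* Fix any $\mu$. Since $\gamma(\mu)>1$, we can choose $t_0$ large, and then a new $d>1$ close to $1$, so that

$$e^{(d-1)t_0}<\gamma(\mu)(1-e^{-t_0}).\tag{17}$$

Because $\lambda<1$, one has $(1+\lambda d)/(d+\lambda)<1$, so some $c$ makes $(c,d)$ admissible. Choose $s_0$ with $e^{(1-c)s_0}>\Gamma$ and apply Step 1.

If $t=t_0$, then (13) and $c<1$ contradict (17). If $s=s_0$, then (14) gives $e^{(d-1)t}>\gamma(\mu)$, which again contradicts (17). □

**Proof of Theorem 2.** Take the admissible pair of Lemma 5 and a $\delta$-stiff measure with $\delta<\min(\delta_0,\varepsilon)$. Its associated sources have a unimodal law in $\mathscr T_\beta$, and Lemma 4 applies. □

**Proof of Theorem 3.** If $\alpha\leqslant1$, then $\mathscr C_\alpha\subset\mathscr C_1$ and Theorem 1 applies. If $\alpha>1$, choose $1<\beta<\min(\alpha,2)$ and a prime $k$ with $3k^{-1/6}<\beta-1$. A functional yielding a contrast on $\mathscr C_\alpha$ also yields one on $\mathscr T_\beta$. Lemma 2 and Theorem 2, with $P=K=(k^2-1)/2$ and $\varepsilon<k^{-1/2}$, provide a mixing local maximum. □

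**Proof of Corollary 2.** Take $\mathbf U=\mathbf U_7$, $P=K=7$, and sources satisfying (11), as provided by Lemmas 4 and 5. Let $S_j^{(m)}$ have the law of $S_j$ conditioned on $[-m,m]$, which is bounded, symmetric and unimodal. Realize it by keeping $S_j$ when $|S_j|\leqslant m$ and drawing independently from the conditioned law otherwise. Then $S_j^{(m)}\to S_j$ in mean square.

By continuity, $Q(\mathbf w_m\mathbf S^{(m)})\to Q(\mathbf{wS})$ whenever $\mathbf w_m\to\mathbf w\neq\mathbf 0$. The criteria for the bounded sources are therefore continuous on $\mathscr D$ and converge uniformly there to $F_7$. For large $m$, (11) holds for them with $\eta/2$ in place of $\eta$. Their maximum over $\mathscr D$ is then attained where $\|\mathbf E\|<\delta<1/2$, and is a mixing local maximum. □
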